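# A Cube-Root Barrier for Calibration Without Joint Exposure Probabilities: Minimax Limits of Design-Based Regression Adjustment Under Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under network interference, the variance-optimal regression adjustment depends on the joint exposure probabilities of pairs of units. Shi, Lyu and Lu (2026) showed that it can be learned from the dependency graph and the marginal probabilities alone, provided the dependency degree is polylogarithmic. We determine how far this can be pushed.

Consider Bernoulli experiments on $n$ units with arbitrary neighborhood exposure mappings, dependency degree at most $\delta$, bounded outcomes, a fixed number of bounded features, constant overlap, and variances of order $\kappa/n$, where $1\le\kappa\le\delta$. An estimator receives the network, the marginal probabilities, the data and $R$ simulated re-randomizations, but not the exposure mappings. When $\delta$ and the regularity constant exceed absolute constants, its minimax mean absolute distance from the oracle, in oracle standard errors, is of order
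$$\min\Big\{1,\ \frac{\delta^2}{n\kappa}+\frac{\delta^3}{(R+1)n\kappa^2}\Big\}^{1/2}.$$
Thus a root-$n$ oracle can be matched uniformly from marginal probabilities if and only if $\delta=o(n^{1/3})$, whereas full knowledge of the design allows $\delta=o(n^{1/2})$. The lower bound covers all estimators with these inputs and uses cancelling masks on an expander. A calibration that reads at most $2n$ simulated exposures attains the rate.

## 1 Introduction

### 1.1 Background

In a network experiment, an augmented inverse probability weighting (AIPW) estimator is unbiased for every fixed adjustment coefficient. Its variance is a quadratic form in the residuals, with a matrix $\Lambda$ built from joint exposure probabilities. The usual way to estimate the best coefficient is to compute $\Lambda$, often by simulation, and plug it in (Middleton, 2018; Chang, 2023).

The GAUGER framework of Shi, Lyu and Lu (2026) avoids that computation. Its calibration step, graph-weighted exposure-level residualization (GER), uses only the dependency graph $\Delta$ and the marginal exposure probabilities. They prove that GER is asymptotically as good as the oracle coefficient when $\Delta$ has polylogarithmic degree. This leaves two questions. How large can the degree be? And is anything lost by dispensing with the joint probabilities?

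### 1.2 Our contributions

We answer both questions under the regularity conditions of Shi, Lyu and Lu. We hold the overlap, the outcome and feature bounds, and the dimension fixed, and let the degree grow. For a root-$n$ oracle, and in the worst case over exposure mappings, the answer is as follows.

| Information about the design | The oracle can be matched uniformly if and only if |
|---|---|
| Network and marginal probabilities | $\delta=o(n^{1/3})$ |
| The same, plus $R$ simulated assignments | $\delta=o\big(\min\{((R+1)n)^{1/3},\,n^{1/2}\}\big)$ |
| The entire design | $\delta=o(n^{1/2})$ |

These thresholds follow from a finite-sample minimax rate with no logarithmic gap (Theorem 3.1). The main contribution is its lower bound. It shows that the $n^{1/3}$ limit of GER cannot be removed by other weights, cross-fitting or a better prediction model.

Well beyond the threshold, and for a large enough regularity constant, almost the whole benefit of adjustment can be lost (Theorem 3.2). We also give a calibration that attains the minimax rate for every $R$ (Theorem 4.1).

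### 1.3 Related work

We use the exposure mappings of Aronow and Samii (2017), who also approximate exposure probabilities by simulation. Before GER, Lu, Wang and Zhang (2024) chose coefficients by minimizing a network HAC variance estimate. Wang and Li (2025) and Yu, Zhao and Liu (2026) give other sufficient conditions for no-harm adjustment. Kandiros, Harshaw and Sävje (2026) prove minimax bounds for estimating the effect itself.

On dependency graphs, Kojevnikov and Song (2023, Corollary 4.2) show that the long-run variance is consistently estimable under a degree condition implied by $\delta^3=o(n)$. Their impossibility result needs a clique of linear size. Park and Jung (2026) study minimax estimation of weighted covariances on such graphs. We know of no earlier lower bound that separates marginal from joint exposure probabilities for adjustment, or that determines how many simulations close the gap.

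The two endpoints of our upper bound rest on known arguments. The case $R=0$ uses the variance count of Shi, Lyu and Lu, and the known-design case uses the spectral approach of Middleton and Chang. The lower bound combines three ideas from elsewhere:

- Coupling the priors on design and outcomes comes from Robins and Ritov (1997).
- Cancelling masks come from secure aggregation (Chaum, 1988; Bonawitz et al., 2017). Sabater, Bellet and Ramon (2022) analyze them by routing perturbations through a graph.
- Bounding a correlation test by strong data processing follows Ahlswede and Csiszár (1986) and Hadar et al. (2019).

## 2 A design-based setup

There are $n$ units on an undirected network $G$, with closed neighborhoods $\mathcal N_i$. The treatments $A_i$ are independent Bernoulli$(1/2)$. The exposure $D_i$ is a function of $(A_j)_{j\in\mathcal N_i}$, and we observe $Y_i=Y_i^{(D_i)}$. The dependency graph is the two-hop graph $\Delta_{ij}=\mathbb 1(\mathcal N_i\cap\mathcal N_j\ne\emptyset)$.

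A *population* consists of the network, the exposure mappings, the potential outcomes, and features $F_i^{(k)}\in\mathbb R^p$. All of these are fixed. For two exposure levels $k=1,2$, the target is $\tau=n^{-1}\sum_i(Y_i^{(1)}-Y_i^{(2)})$.

Let $\pi_i^{(k)}=\mathbb P(D_i=k)$, and define
$$\hat 1_{ik}=\frac{\mathbb 1(D_i=k)}{\pi_i^{(k)}},\qquad \xi_{ik}=(-1)^{k-1}(\hat 1_{ik}-1),\qquad \Lambda=\operatorname{cov}(\xi),$$
$$w_i=(\hat 1_{i1}-\hat 1_{i2})Y_i,\qquad z_i=\begin{pmatrix}\xi_{i1}F_i^{(1)}\\ \xi_{i2}F_i^{(2)}\end{pmatrix},\qquad U=\begin{pmatrix}U_1\\U_2\end{pmatrix}=\sum_i z_i,\qquad T_k=\sum_i\xi_{ik}Y_i^{(k)}.$$
The AIPW estimator with coefficient $\beta=(\beta_1,\beta_2)\in\mathbb R^{2p}$ is
$$\hat\tau_\beta=\frac1n\Big(\sum_iw_i-\beta^\top U\Big)=\tau+\frac{T_1+T_2-\beta^\top U}{n}.$$
Put $\Sigma^F=\operatorname{cov}(U)$ and $b=\operatorname{cov}(U,T_1+T_2)$. The oracle coefficient $\beta^*=(\Sigma^F)^\dagger b$ minimizes the variance of $\hat\tau_\beta$. Write $v_*=\operatorname{var}(\hat\tau_{\beta^*})$, and write $v_0=\operatorname{var}(\hat\tau_0)$ for the Horvitz–Thompson variance. Let $\Sigma^Y$ and $\Sigma^\varepsilon$ be the covariance matrices of $(T_k)_{k=1,2}$ and $(T_k-\beta_k^{*\top}U_k)_{k=1,2}$.

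**Assumption 2.1 (Regularity).** The class $\mathcal P=\mathcal P(n,\delta,\kappa,p,K)$ consists of the populations with the following properties.

(a) *Positivity.* Each $\pi_i^{(k)}$, and each nonzero probability $\mathbb P(D_i=k,D_j=l)$, is at least $1/K$.

(b) *Boundedness.* $|Y_i^{(k)}|\le1$ and $\|F_i^{(k)}\|\le1$.

(c) *Degree.* $\delta_i:=\sum_j\Delta_{ij}\le\delta$ for every $i$.

(d) *Stability.* All eigenvalues of $\Sigma^Y$ and $\Sigma^\varepsilon$, and all nonzero eigenvalues of $\Sigma^F$, lie in $[n\kappa/K,\,Kn\kappa]$.

Throughout, $1\le\kappa\le\delta\le n$. By (d), $v_0$ and $v_*$ are of order $\kappa/n$, so $\kappa=1$ is the root-$n$ case.

**Definition 2.2 ($R$-draw estimators).** For an integer $R\ge0$, an $R$-draw estimator is any possibly randomized function of:

- the class parameters, $G$, $\Delta$, the features, and the exact marginal probabilities;
- the experimental data $(A,D,Y)$;
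- $R$ further independent copies $(A^r,D^r)$ of $(A,D)$.

For $R=\infty$, the estimator is given the exposure mappings themselves.

GER is a $0$-draw estimator. So is any point estimator that trains a graph neural network on these inputs and then applies GER.

## 3 Calibration under interference: a gap between marginal and joint probabilities

With the convention $1/\infty=0$, define
$$\omega=\frac{\delta^2}{n\kappa}+\frac{\delta^3}{(R+1)n\kappa^2}.$$

**Theorem 3.1 (Minimax distance to the oracle).** There are absolute constants $K_0,c>0$ with the following property. For $p\ge1$, $K\ge K_0$, $\delta\ge2^{16}$ and $0\le R\le\infty$,
$$c\min\{1,\sqrt\omega\}\ \le\ \inf_{\hat\tau}\ \sup_{\mathcal P}\ \frac{\mathbb E|\hat\tau-\hat\tau_{\beta^*}|}{\sqrt{v_*}}\ \le\ C\min\{1,\sqrt\omega\}.$$
The infimum is over all $R$-draw estimators, and $C$ depends only on $p$ and $K$.

Three consequences follow.

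1. **The exact range of GER.** Without simulation, $\omega\asymp\delta^3/(n\kappa^2)$. Uniform equivalence to the oracle is therefore possible exactly when $\delta^3=o(n\kappa^2)$. A uniformly consistent estimator of $\beta^*$ also requires this condition, since projecting it onto a fixed ball and plugging it in would give equivalence.
2. **The value of simulation.** Suppose $\delta^2=o(n\kappa)$. Then equivalence requires exactly $R+1\gg\delta^3/(n\kappa^2)$. Attaining the known-design rate requires exactly $R+1\gtrsim\delta/\kappa$.
3. **Simple features suffice for the obstruction.** For even $n$, the only nonzero feature in our construction is an intercept.

An estimator could be far from the oracle estimator and still be close to $\tau$. The next theorem excludes this when $\omega$ is large.

**Theorem 3.2 (Loss of the gain from adjustment).** For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Suppose $K\ge C_\epsilon$, $\omega\ge C_\epsilon$ and $2^{16}\le\delta\le n/C_\epsilon$. For every $R$-draw estimator $\hat\tau$, some population in $\mathcal P$ satisfies
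$$v_*\le\epsilon v_0\qquad\text{and}\qquad \mathbb E\min\Big\{\frac{(\hat\tau-\tau)^2}{v_0},\ \frac6\epsilon\Big\}\ge1-\epsilon .$$

In that population the oracle removes almost all of the variance, and $\hat\tau$ removes almost none. The loss is truncated, so the conclusion is not driven by rare events. In particular, for $\epsilon<1/2$ it rules out $(\hat\tau-\tau)/\sqrt{v_*}\to\mathcal N(0,1)$ along these populations.

## 4 Model construction and calibration

### 4.1 The hard populations

Fix $\gamma\in(0,1/8]$ and $t\in(0,1]$, and assume $\delta\ge2^{16}$. Let $m$ be the largest power of two not exceeding $\delta/200$. Let $N$ be the largest perfect square with $3mN\le n$. Put $a=\lceil\sqrt{\kappa m}/400\rceil$ and $\alpha=a/m$. Then, with absolute implied constants,
$$m\ge256,\quad N\ge\max\{64,n/\delta\},\quad 1\le a\le m/8,\quad N\asymp\frac n\delta,\quad \alpha^2\asymp\frac\kappa\delta,\quad a^2N\asymp n\kappa. \tag{1}$$
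We assume $\gamma N\ge1$.

**The network.** For every square $N$, the Margulis–Gabber–Galil graph is an $8$-regular multigraph on $N$ vertices with second eigenvalue at most $5\sqrt2$ (Hoory, Linial and Wigderson, 2006, Section 8). Hence every set $V'$ of at most $N/2$ vertices has at least $\frac{8-5\sqrt2}{2}|V'|\ge\frac25|V'|$ boundary edges.

Call its vertex set $V$, delete loops, and orient the edges arbitrarily. For a vector $x$ indexed by edges, let $(\partial x)_v$ be the outflow minus the inflow at $v$. Partition $V$ into $V_1,V_2,V_*$ with
$$|V_1|=|V_2|=N_0:=\lceil\gamma N\rceil\le2\gamma N,\qquad |V_*|=N_*\ge N/2.$$

Each vertex $v$ carries three blocks $B_v^0,B_v^+,B_v^-$ of $m$ units. Two units are linked in $G$ if their vertices are equal or adjacent.

**The masks.** Let $L=m/64$, and let $q^\circ(x)\propto(L-|x|)_+^2$ be a probability mass function on $\mathbb Z$. Round each $q^\circ(x)$ with $x\neq0$ down to a multiple of $m^{-3}$, and put the remaining mass at $0$. Call the resulting symmetric law $q$.

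Each vertex has a fixed permutation $\Pi_v$ of $\{0,1\}^m$ and a *seed* $\zeta_v=\Pi_v(A_{B_v^0})$. The seeds are independent and uniform. From disjoint portions of $\zeta_v$, read:

- two fair signs $\sigma_v,\sigma_v'$;
- a mask $M_e\sim q$ for each edge $e$ leaving $v$;
- an affine permutation $\psi_v(x)=ux+u'$ of the field $\mathbb F_m$, where $u,u'$ are independent and uniform, except that $u=0$ is replaced by $1$.

This uses at most $2+26\log_2m\le m$ bits.

**The exposures.** There are two levels. Write $s_i=1$ if $D_i=1$ and $s_i=-1$ if $D_i=2$. Given fixed signs $h\in\{\pm1\}^{V_*}$, set
$$X_v=a\sigma_v+(\partial M)_v,\qquad S_v=\begin{cases}h_v\sigma_v,&v\in V_*,\\ \sigma_v',&v\notin V_*.\end{cases}$$
Note that $|X_v|\le a+8L\le m/4$. On $B_v^\pm$, let $s_i=\pm S_v$. Identify $B_v^0$ with $\mathbb F_m$ and fix an ordering of the field. A unit $i\in B_v^0$ is at level $1$ exactly when $\psi_v(i)$ is among the first $m/2+X_v$ elements.

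The remaining $n-3mN$ units are padding. Link them in isolated pairs, and let the first member's treatment decide which of the two is at level $1$. If $n$ is odd, the last unit is isolated and its own treatment determines its level.

**The features and outcomes.** Every unit has $F_i^{(1)}=F_i^{(2)}=1$, except that the unpaired unit, if there is one, has feature $0$. If $p>1$, append zeros. Given $\theta\in\{-t,t\}$ and baselines $\eta_v\in[-\frac12,\frac12]$, set, for $i\in B_v^\pm$,
$$Y_i^{(1)}=\eta_v\pm\theta\alpha h_v\quad(v\in V_*),\qquad\qquad Y_i^{(k)}=\pm\alpha\quad(v\in V_k,\ k=1,2).$$
All other potential outcomes are zero. The family of populations is indexed by $(\theta,h,\Pi,\eta)$.

**Why the family is hard.** The masks and baselines cancel in the error of every fixed-coefficient AIPW estimator, and the oracle coefficient has the sign of $\theta$. That sign is visible only through the agreement between two noisy views of $h$. Because of the masks, each draw of the exposures reveals only about $\alpha^2$ nats per coordinate of $h$. Because of the baselines, the outcomes show $\theta h$ with signal-to-noise ratio $t^2\alpha^2$. The product $(R+1)Nt^2\alpha^4$ has order $t^2(R+1)n\kappa^2/\delta^3$, which explains the second term of $\omega$. Lemmas A.2 and A.3 make this precise.

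### 4.2 A rate-optimal calibration

We estimate $(\Sigma^F,b)$ and then solve the normal equations. For $R=0$ we use the GER moments
$$\hat\Sigma=\sum_{i,j}\Delta_{ij}z_jz_i^\top,\qquad \hat b=\sum_{i,j}\Delta_{ij}z_jw_i. \tag{2}$$

For $1\le R<\infty$, each unit $i$ independently picks a uniform draw $r_i\in\{1,\dots,R\}$ and, independently, a uniform $\Delta$-neighbor $J_i$. A superscript $r$ denotes evaluation on the $r$th simulated draw. Set
$$\hat\Sigma=\sum_i\delta_i\,z_{J_i}^{r_i}(z_i^{r_i})^\top,\qquad \hat b=\sum_i\delta_i\,z_{J_i}^{r_i}\big(\hat1_{i1}^{r_i}\hat1_{i1}-\hat1_{i2}^{r_i}\hat1_{i2}\big)Y_i. \tag{3}$$
This reads at most $2n$ simulated exposures and never forms $\Lambda$. For $R=\infty$, use (3) with $\lceil\delta\rceil$ self-generated draws.

In every case, let $\hat\beta$ be the minimum-norm minimizer of $\|\hat\Sigma\beta-\hat b\|$ over $\|\beta\|\le2K$.

### 4.3 Theoretical insights

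**Theorem 4.1 (Oracle equivalence and normality).** For every population in $\mathcal P$ and every $0\le R\le\infty$,
$$\mathbb E|\hat\tau_{\hat\beta}-\hat\tau_{\beta^*}|\le C\sqrt{v_*}\,\min\{1,\sqrt\omega\},$$
where $C$ depends only on $p$ and $K$.

Suppose further that $p,K$ are fixed and $\omega\to0$. If either $R=0$, or $\delta^2\le n^{1-c}\kappa$ for a fixed $c>0$, then $(\hat\tau_{\hat\beta}-\tau)/\sqrt{v_*}\to\mathcal N(0,1)$ in distribution.

If $R=0$, $\omega\to0$ and $\Sigma^F$ is nonsingular, the proof also shows that $\hat\beta$ equals the original GER coefficient with probability tending to one.

## 5 Discussion

With fixed overlap and dimension, the polylogarithmic degree condition for GER can be relaxed to $\delta^3=o(n\kappa^2)$. No method with the same inputs can go further uniformly. Simulation extends the range until $\delta^2$ reaches $n\kappa$, where knowing the design no longer suffices.

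Cluster examples cannot reveal this gap. If $\Delta$ is a union of disjoint cliques, then (2) is a sum of independent products of cluster totals. Its variance is at most $C\delta^2\operatorname{tr}\Sigma^F$, so GER already attains the known-design rate.

Our lower bound is a worst case over exposure mappings. It does not say that standard mappings, such as the binned fraction of treated neighbors, are this hard. For finite $R$, it also does not cover procedures that inspect the mappings or evaluate them at chosen assignments. We leave open a graph-by-graph rate, and the sharp dependence on growing dimension and shrinking overlap.

## Appendix A: Proof

In Section A.1, constants may depend on $p$ and $K$. Elsewhere they are absolute unless marked otherwise. Entropy $H$ and mutual information $I$ are measured in nats.

### A.1 Proof of Theorem 4.1

**Step 1: the moments.** We claim that
$$\mathbb E\big(\|\hat\Sigma-\Sigma^F\|^2+\|\hat b-b\|^2\big)\le C\Big(\delta^2n\kappa+\frac{n\delta^3}{R+1}\Big)=C(n\kappa)^2\omega. \tag{4}$$

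The statistics (2) are unbiased, because $\mathbb Ez_j=0$ and $z_j$ is independent of $(z_i,w_i)$ when $\Delta_{ij}=0$. Their summands are bounded. The summands indexed by $(i,j)$ and $(i',j')$ are independent unless a $\Delta$-edge joins the two pairs, and there are at most $4n\delta^3$ such quadruples. So each entry of (2) has variance at most $Cn\delta^3$. This proves (4) for $R=0$.

Now let $1\le R<\infty$. Conditionally on all assignments, the summands in (3) are independent and bounded by $C\delta$. Sampling $(r_i,J_i)$ therefore contributes variance at most $Cn\delta^2\le C\delta^2n\kappa$. It remains to treat the conditional means.

The conditional mean of $\hat\Sigma$ is an average of $R$ independent copies of the matrix in (2). Its mean squared error is at most $Cn\delta^3/R$. The conditional mean of $\hat b$ is
$$\bar b=\sum_{i,k}\hat g_{ik}\hat1_{ik}Y_i^{(k)},\qquad \hat g_{ik}=\frac{(-1)^{k-1}}R\sum_{r=1}^R\hat1_{ik}^r\sum_j\Delta_{ij}z_j^r.$$
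Here $\mathbb E\hat g_{ik}=g_{ik}:=\operatorname{cov}(U,\xi_{ik})$ and $b=\sum_{i,k}g_{ik}Y_i^{(k)}$. Thus
$$\bar b-b=\sum_{i,k}(\hat g_{ik}-g_{ik})Y_i^{(k)}+\sum_{i,k}\hat g_{ik}(\hat1_{ik}-1)Y_i^{(k)}.$$
The first sum is a centered average of $R$ independent copies of the vector in (2). Its second moment is at most $Cn\delta^3/R$.

For the second sum, each row of $\Lambda$ has at most $2\delta$ nonzero entries, each at most $K$ in absolute value. So $\|\Lambda\|\le2K\delta$. Conditioning on the simulated draws bounds the second moment by $C\delta\sum_{i,k}\mathbb E\|\hat g_{ik}\|^2$.

Let $\mathbf F$ be the block-diagonal feature matrix, so that $U=\mathbf F^\top\xi$. The vectors $g_{ik}$ are the rows of $\Lambda\mathbf F$. Therefore
$$\sum_{i,k}\mathbb E\|\hat g_{ik}\|^2\le\operatorname{tr}(\mathbf F^\top\Lambda^2\mathbf F)+\frac{Cn\delta^2}R\le\|\Lambda\|\operatorname{tr}\Sigma^F+\frac{Cn\delta^2}R\le C\Big(\delta n\kappa+\frac{n\delta^2}R\Big).$$
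This proves (4) for finite $R$. With $\lceil\delta\rceil$ draws the bound is $C\delta^2n\kappa$, which covers $R=\infty$.

**Step 2: the estimator.** We have $\Sigma^F\beta^*=b$ and $\beta^{*\top}\Sigma^F\beta^*\le n^2v_0\le2Kn\kappa$. Since $\beta^*$ lies in the range of $\Sigma^F$, stability gives $\|\beta^*\|\le\sqrt2K$.

Let $e=2K\|\hat\Sigma-\Sigma^F\|+\|\hat b-b\|$. By the definition of $\hat\beta$,
$$\|\Sigma^F(\hat\beta-\beta^*)\|\le\|\hat\Sigma\hat\beta-\hat b\|+e\le\|\hat\Sigma\beta^*-\hat b\|+e\le2e.$$
The vector $U$ lies in the range of $\Sigma^F$ almost surely, and $\mathbb E\|(\Sigma^F)^\dagger U\|^2=\operatorname{tr}(\Sigma^F)^\dagger\le C/(n\kappa)$. Cauchy–Schwarz and (4) give
$$\mathbb E|U^\top(\hat\beta-\beta^*)|\le2\,\mathbb E\big[\|(\Sigma^F)^\dagger U\|\,e\big]\le C\sqrt{n\kappa\,\omega}.$$
The left side is also at most $4K\,\mathbb E\|U\|\le C\sqrt{n\kappa}$. Since $n^2v_*\ge2n\kappa/K$, the first assertion follows.

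If $R=0$, $\omega\to0$ and $\Sigma^F$ is nonsingular, then (4) gives $\hat\Sigma\succ0$ and $\|\hat\Sigma^{-1}\hat b\|<2K$ with probability tending to one. On that event, $\hat\beta$ minimizes the GER objective $\sum_{i,j}\Delta_{ij}(w_i-\beta^\top z_i)(w_j-\beta^\top z_j)$.

**Step 3: normality.** We use Janson (1988, Theorem 2). Consider a sum of $n$ uniformly bounded variables with a dependency graph of degree at most $\delta$, and let $\varsigma^2$ be its variance. The standardized sum is asymptotically normal if $(n/\delta)^{1/j}\delta/\varsigma\to0$ for some fixed integer $j\ge3$.

Apply this to $n\hat\tau_{\beta^*}$, for which $\varsigma^2\asymp n\kappa$. If $R=0$, take $j=4$; the condition becomes $\delta^3/(n\kappa^2)\to0$. If $\delta^2\le n^{1-c}\kappa$, take $j\ge3$ with $j>2/c$. Step 2 transfers the limit to $\hat\tau_{\hat\beta}$. ∎

### A.2 Statement and Proof of Lemma A.1

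In the construction of Section 4.1, define
$$Z_*=\sum_{v\in V_*}\sigma_v,\qquad Z_0=\sum_{v\notin V_*}\sigma_v,\qquad Z_k=\sum_{v\in V_k}\sigma_v'\quad(k=1,2).$$
These four sums are independent. Put $Z=Z_*+Z_0$ and $\lambda=N_*/N\ge1/2$.

**Lemma A.1 (The family is regular).** If $K\ge C/\gamma$, every population in the family belongs to $\mathcal P$. All of them have the same network, features and marginal probabilities. Moreover,
$$U_1=U_2=2aZ,\qquad T_1=2a(\theta Z_*+Z_1),\qquad T_2=2aZ_2,\qquad \beta_1^*=\beta_2^*=\theta\lambda/2, \tag{5}$$
$$n^2v_0=4a^2(t^2N_*+2N_0)\le4a^2N,\qquad n^2v_*\le16a^2N_0. \tag{6}$$

*Proof.* Outcomes are at most $\frac12+\frac18$ in absolute value. At most $65$ vertices lie within distance two of a given vertex, so $\delta_i\le195m\le\delta$.

For $i\in B_v^0$, condition on everything except $\psi_v$. Then $i$ is at level $1$ with probability $\frac12+X_v/m\in[\frac14,\frac34]$. Since $\mathbb EX_v=0$, its marginal probability is $\frac12$. The same clearly holds for all other units.

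For the joint probabilities of distinct units $i,j$, there are three cases.

- If $i\in B_v^0$ and $j\notin B_v^0$, the same conditioning gives the lower bound $1/8$.
- If $i,j\in B_v^0$, then $(\psi_v(i),\psi_v(j))$ equals any given pair of distinct elements with probability at least $m^{-2}$. Each joint probability is therefore at least $(m/4)(m/4-1)/m^2\ge1/32$.
- If neither unit is in a block $B_v^0$, their signs are equal, opposite or independent.

This verifies (a)–(c). Since all marginals are $\frac12$, we have $\xi_{i1}=\xi_{i2}=s_i$. The blocks $B_v^\pm$ and the padding contribute zero to $U_k$. Hence $U_k=2\sum_vX_v=2aZ$, because $\sum_v(\partial M)_v=0$.

A vertex $v\in V_*$ contributes $mS_v\cdot2\theta\alpha h_v=2a\theta\sigma_v$ to $T_1$. A vertex $v\in V_k$ contributes $2a\sigma_v'$ to $T_k$. Regressing $T_1+T_2$ on $2aZ$ gives $\beta_1^*+\beta_2^*=\theta\lambda$, and the minimum-norm solution splits this equally. This proves (5). Equation (6) follows, using
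$$n^2v_*=4a^2\{t^2N_*(1-\lambda)+2N_0\},\qquad N_*(1-\lambda)\le2N_0.$$

Finally, $\Sigma^Y=4a^2\operatorname{diag}(t^2N_*+N_0,\,N_0)$, and the only nonzero eigenvalue of $\Sigma^F$ is $8a^2N$. The independent terms $Z_1,Z_2$ give $\Sigma^\varepsilon\succeq4a^2N_0I_2$. Also $\operatorname{tr}\Sigma^\varepsilon\le8a^2(N+N_0)$. So all the relevant eigenvalues lie in $[4\gamma a^2N,\,10a^2N]$, and (1) gives (d). ∎

Changing $h$ only swaps the two levels on some units, and changing $\Pi$ leaves the law of $D$ unchanged. So the exact pairwise dependence graph of the exposures is also the same throughout the family. Giving it to the estimator would not affect the lower bounds.

### A.3 Statement and Proof of Lemma A.2

From now on, place independent priors on the parameters other than $\theta$. The vector $h$ and the permutations $\Pi_v$ are uniform. Each $\eta_v$ has density $f(x)=12(\frac12-|x|)_+^2$.

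Let $\Xi=(A^r,D^r)_{r=0}^R$, where $r=0$ is the actual experiment. For $R=\infty$, let $\Xi=(h,\Pi,A^0,D^0)$. Put $\ell=\log(1/\gamma)\ge2$.

**Lemma A.2 (The masks hide $h$).** $\ I(h;\Xi)\le C\min\{N,\ (R+1)(N\alpha^2+\ell)\}$.

*Proof.* We always have $I(h;\Xi)\le H(h)\le N\log2$. Since $\alpha\ge1/m$, this settles the case $R+1>m^2$. So assume $R+1\le m^2$. The treatments and exposures of padding units, and the treatments in $B_v^\pm$, are independent of everything else. We discard them.

**Step 1: absorb the signs into the masks.** Consider one draw. Let $\sigma^\circ$ be the sorted rearrangement of $\sigma$, for a fixed ordering of $V$. It is a function of $Z$. The vector $\sigma-\sigma^\circ$ sums to zero. Its sum over any $V'\subseteq V$ is at most $2\min\{|V'|,N-|V'|\}$ in absolute value, which is at most five times the number of boundary edges of $V'$.

By the integral max-flow min-cut theorem, there is an integer flow $\phi=\phi(\sigma)$ with $|\phi_e|\le5$ and $\partial\phi=\sigma-\sigma^\circ$. Consequently
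$$X=a\sigma^\circ+\partial\tilde M,\qquad \tilde M:=M+a\phi(\sigma).$$
So $D$ is a fixed function of $(S,Z,\tilde M)$ and the independent maps $\psi_v$. Also, $S$ is independent of $h$, and $\tilde M$ is independent of $(h,S)$ given $\sigma$. The chain rule gives
$$I(h;D)\le I(h;Z\mid S)+I(\sigma;\tilde M). \tag{7}$$

**Step 2: the total.** Given $(h,S)$, the sum $Z_*$ is known and $Z_0$ retains its law. Hence $I(h;Z\mid S)\le H(Z)-H(Z_0)$.

An integer-valued variable with variance $u$ has entropy at most $\frac12\log\{2\pi e(u+\frac1{12})\}$. Applied to $(Z+N)/2$, this gives $H(Z)\le\frac12\log(6N)$. Every atom of $Z_0$ has mass at most $(2N_0)^{-1/2}$, so $H(Z_0)\ge\frac12\log(2N_0)$. Thus
$$I(h;Z\mid S)\le\tfrac12\log(3/\gamma)\le\ell.$$

**Step 3: the shifted masks.** Direct summation gives
$$\big\|\sqrt{q^\circ(\cdot+1)}-\sqrt{q^\circ}\big\|_2^2=\frac{2L}{L(2L^2+1)/3}\le\frac3{L^2},\qquad \|\sqrt q-\sqrt{q^\circ}\|_2^2\le\|q-q^\circ\|_1\le m^{-2}.$$
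Let $q_j=q(\cdot-aj)$ for $|j|\le5$, and let $\bar q$ be the average of these eleven laws. By the triangle inequality and $a\ge1$, we have $\|\sqrt{q_j}-\sqrt{q_l}\|_2\le C\alpha$.

For $j\ne l$, we have $(\sqrt{q_j}+\sqrt{q_l})^2\le22\bar q$. By convexity,
$$\mathrm{KL}(q_j\|\bar q)\le\sum_x\frac{(q_j-\bar q)^2}{\bar q}\le\max_l\sum_x\frac{(q_j-q_l)^2}{\bar q}\le22\max_l\|\sqrt{q_j}-\sqrt{q_l}\|_2^2\le C\alpha^2.$$
Given $\sigma$, the at most $4N$ coordinates of $\tilde M$ are independent with laws $q_{\phi_e}$. Comparison with a product of copies of $\bar q$ gives $I(\sigma;\tilde M)\le CN\alpha^2$.

The exposure vectors are independent and identically distributed given $h$. So (7) yields
$$I(h;D^{0:R})\le(R+1)I(h;D)\le C(R+1)(N\alpha^2+\ell). \tag{8}$$

**Step 4: the treatments.** The exposures are functions of $(h,\zeta^{0:R})$, and $h$ is independent of $(\zeta^{0:R},A^{0:R})$. Therefore
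$$I(h;A^{0:R}\mid D^{0:R})\le I(h,\zeta^{0:R};A^{0:R})=\sum_vI\big(\zeta_v^{0:R};A^{0:R}_{B_v^0}\big).$$
The seeds are independent of $\Pi$. Given the seeds at $v$, the treatment sequence on $B_v^0$ is thus uniform among all sequences with the same pattern of equalities. Each summand is at most the entropy of that pattern.

Two given seeds agree with probability $2^{-m}$, and the indicator of this event has entropy at most $m2^{-m}$. Each summand is therefore at most
$$(R+1)^2m2^{-m}\le(R+1)m^32^{-m}\le(R+1)m^{-2}\le(R+1)\alpha^2.$$
Adding this contribution to (8) completes the proof. ∎

### A.4 Statement and Proof of Lemma A.3

Let $P_+$ and $P_-$ be the laws of the estimator's inputs under the prior, with $\theta=t$ and $\theta=-t$ respectively. Independent internal randomization does not change their total variation distance.

**Lemma A.3 (The sign of $\theta$ is hard to detect).** $\ \mathrm{TV}(P_+,P_-)^2\le C\ell\,t^2(\omega^{-1}+\omega^{-1/2})$.

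*Proof.* At $v\in V_*$, whichever of $B_v^\pm$ is at level $1$ shows the outcome $\eta_v+S_v\theta\alpha h_v$. All other observed outcomes are known functions of $D^0$. So the data are equivalent to $(\Xi,W)$, where
$$W_v=S_v\eta_v+\theta\alpha h_v,\qquad v\in V_*.$$
By the symmetry of $f$, the variables $S_v\eta_v$ are independent with density $f$, and are independent of $(h,\Xi)$.

Put $f_\pm=f(\cdot\mp\theta\alpha)$. Marginally, the $W_v$ are independent with density $\bar f=(f_++f_-)/2$. Neither this law nor the law of $\Xi$ depends on the sign of $\theta$. Let $Q$ be the product of these two laws. Then $\mathrm{KL}(P_\pm\|Q)=I(\Xi;W)$, with the mutual information computed under the corresponding sign.

Order $V_*$, and set $\mu_v=\mathbb E(h_v\mid\Xi,h_{<v})$. Given $(\Xi,h_{<v})$, the variable $W_v$ has density $\bar f+\mu_v(f_+-f_-)/2$. Its $\chi^2$-divergence from $\bar f$ is
$$\mu_v^2\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\mu_v^2\,\|\sqrt{f_+}-\sqrt{f_-}\|_2^2\le\mu_v^2(2t\alpha)^2\|(\sqrt f)'\|_2^2=48t^2\alpha^2\mu_v^2.$$
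The vector $W_{<v}$ is a function of $h_{<v}$ and noise independent of $(\Xi,h,W_v)$. The chain rule and data processing give
$$I(\Xi;W)\le\sum_vI(\Xi,W_{<v};W_v)\le\sum_vI(\Xi,h_{<v};W_v)\le48t^2\alpha^2\sum_v\mathbb E\mu_v^2.$$
By Pinsker's inequality, $\mathbb E\mu_v^2\le2I(h_v;\Xi\mid h_{<v})$. Summing over $v$ gives
$$I(\Xi;W)\le96\,t^2\alpha^2\,I(h;\Xi).$$

Let $x=N\alpha^2$ and $y=(R+1)N\alpha^4$. By (1), $\min\{x,y\}\asymp1/\omega$. Lemma A.2 now yields
$$I(\Xi;W)\le Ct^2\min\{x,\ y+\ell y/x\}.$$
If $x\ge1$, the minimum is at most $2\ell\min\{x,y\}$. If $x<1$, it is at most $2\ell\min\{x,y/x\}\le2\ell\sqrt{\min\{x,y\}}$. Pinsker's inequality and the triangle inequality through $Q$ finish the proof. ∎

### A.5 Proof of Theorem 3.1

The upper bound is Theorem 4.1. For the lower bound, take $\gamma=1/8$ and $t^2=c_0\min\{1,\omega\}$. By Lemma A.1, the family lies in $\mathcal P$ once $K_0$ is large enough. By Lemma A.3, a small absolute $c_0$ ensures $\mathrm{TV}(P_+,P_-)\le1/10$.

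For any estimator $\hat\tau$, define
$$\bar Z=\frac Z{\sqrt N},\qquad \chi=\frac{n(\hat\tau_0-\hat\tau)}{2a\sqrt N}.$$
Both are functions of the estimator's inputs, since $Z=U_1/(2a)$. Under either law, $\mathbb E\bar Z^2=1$ and $\mathbb E\bar Z^4\le3$. Hölder's inequality then gives $\mathbb E|\bar Z|\ge1/\sqrt3$.

By (5), (6) and $v_*\le v_0$,
$$\frac{|\hat\tau-\hat\tau_{\beta^*}|}{\sqrt{v_*}}\ge|\theta\lambda\bar Z-\chi|.$$
For fixed data, the average of the right side over $\theta=\pm t$ is at least $t\lambda|\bar Z|$. The risk averaged over the prior and the two signs is therefore at least
$$t\lambda\int|\bar Z|\,d(P_+\wedge P_-)\ge t\lambda\Big(\mathbb E|\bar Z|-\sqrt{\mathrm{TV}(P_+,P_-)}\Big)\ge\frac t2\Big(\frac1{\sqrt3}-\frac1{\sqrt{10}}\Big)\ge\frac t8.$$
The first inequality is Cauchy–Schwarz. The supremum over fixed populations is at least this average. ∎

### A.6 Proof of Theorem 3.2

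Take $t=1$ and $\gamma=\epsilon^2/128$. For $C_\epsilon$ large enough, (1) gives $\gamma N\ge1$, Lemma A.1 places the family in $\mathcal P$, and Lemma A.3 gives $\mathrm{TV}(P_+,P_-)\le\epsilon^2/12$. By (6), every population in the family has $n^2v_0=4a^2N$ and $v_*/v_0\le8\gamma\le\epsilon$.

With $\bar Z$ and $\chi$ as in Section A.5, equation (5) gives
$$\frac{\hat\tau-\tau}{\sqrt{v_0}}=(\theta\bar Z-\chi)+\rho,\qquad \rho=\frac{Z_1+Z_2-\theta Z_0}{\sqrt N},\qquad \mathbb E\rho^2=\frac{4N_0}N\le\frac{\epsilon^2}{16}.$$
For fixed data,
$$\frac12\sum_{\theta=\pm1}\min\{(\theta\bar Z-\chi)^2,\,6/\epsilon\}\ge\min\{\bar Z^2,\,3/\epsilon\}.$$
Since $(u-B)_+\le u^2/(4B)$ for $B>0$, and $\mathbb E\bar Z^4\le3$, the right side has expectation at least $1-\epsilon/4$. Integrating it against $P_+\wedge P_-$ instead loses at most $(3/\epsilon)\,\mathrm{TV}(P_+,P_-)\le\epsilon/4$. So, averaging over the prior and a uniform sign $\theta$,
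$$\mathbb E\min\{(\theta\bar Z-\chi)^2,\,6/\epsilon\}\ge1-\epsilon/2.$$

The map $u\mapsto\min\{|u|,\sqrt{6/\epsilon}\}$ is $1$-Lipschitz. Minkowski's inequality therefore gives
$$\mathbb E\min\Big\{\frac{(\hat\tau-\tau)^2}{v_0},\ \frac6\epsilon\Big\}\ge\Big(\sqrt{1-\epsilon/2}-\frac\epsilon4\Big)^2\ge1-\epsilon.$$
At least one fixed population in the family has risk at least this average. ∎
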